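# The Minimax Deviation Bound for Stable Autoregressive Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, how accurately a linear combination $w^\top\theta$ of the coefficients of a stationary Gaussian AR($n$) process can be estimated when only stability is assumed. For $N\gtrsim n^2+\log(1/\delta)$ samples, the smallest deviation that can be guaranteed with probability $1-\delta$ is
$$\|w\|_*\left(\sqrt{\frac{\log(1/\delta)}{N}}+\frac{n^2}{N}\right),$$
where $\|\cdot\|_*$ is an explicit norm. The lower bound holds for every $w$ and every estimator. Least squares attains it for all $w$ simultaneously. The term $n^2/N$ arises because randomly placed poles can imitate zeros, and zeros can conceal other poles.

## 1. Introduction

Autoregressive models are usually fitted by least squares, whose asymptotic behavior suggests that a large order is nearly harmless. For instance, the estimate of the first coefficient has asymptotic variance at most $1/N$, whatever the order and wherever the poles lie in the open unit disc.

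González and Rojas (2020) gave a finite-sample counterpart of this theory. Their argument bounds the error in a fixed linear combination of the coefficients by its asymptotic standard deviation times a factor of order $\sqrt{n+\log(1/\delta)}$. The bound becomes informative after a sample size that depends on the unknown process and is unbounded over the stability region. They list sharp lower bounds for AR($n$) processes as future work.

We ask how far such a guarantee can be improved if it must hold for every stable process. Our contributions are the following:

- for every direction $w$, we prove a lower bound of order $\|w\|_*\min\{1,\sqrt{\log(1/\delta)/N}+n^2/N\}$ for all estimators. Even the first coefficient requires order $n^2$ samples for small constant accuracy, and order $n^4$ samples before the rate $N^{-1/2}$ holds uniformly;
- we prove a matching upper bound for least squares, with no stability margin and no additional logarithmic factor.

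Section 2 reviews related work, Section 3 fixes notation, and Section 4 states the problem. Section 5 contains both bounds. The main construction is carried out in Section 6, and Section 7 discusses consequences and limitations. The remaining proofs are in the appendices.

## 2. Relation to prior work

Asymptotic normality of least squares goes back to Mann and Wald (1943). Shaman and Stine (1988) computed its bias of order $1/N$ at a fixed stable process. Multiple unit roots were studied by Chan and Wei (1988) and by Wei (1987), whose accumulated prediction error is quadratic in their multiplicities. These results concern least squares and do not exclude a better estimator. For AR(1), Bercu and Touati (2008) obtained an exponential inequality that does not depend on the parameter.

Finite-sample upper bounds for state-space and ARX models include those of Simchowitz et al. (2018), Sarkar and Rakhlin (2019) and Ziemann et al. (2023). For stable systems, Zhou and Tu (2026) reach the scale of the central limit theorem after a system-dependent burn-in. Lower bounds based on information divergences or Fisher information appear in Simchowitz et al. (2018), Jedra and Proutiere (2019) and Djehiche and Mazhar (2021). Tsiamis and Pappas (2021) show that poorly excited systems can need exponentially many samples. Tu et al. (2024) obtain a squared prediction risk that is quadratic in the dimension for regression on a random walk. Our obstruction affects a single coefficient whose asymptotic variance is at most $1/N$. We know of no earlier lower bound of order $n^2/N$ for such a coefficient.

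Several of our tools are borrowed. The parameter count behind Section 6 is familiar from array processing (Wax and Ziskind, 1989), and the concealed poles are those of a Butterworth (1930) filter. The upper bound follows Sarkar and Rakhlin (2019) and González and Rojas (2020) in combining two-sided control of the sample covariance with a self-normalized inequality. It also uses an annihilating filter as in Simchowitz et al. (2019), and polynomials of the kind introduced by Halász (1983).

## 3. Notation

The letters $c,C$ denote positive universal constants. We write $\mathcal P_d$ for the real polynomials of degree at most $d$. A *Schur polynomial* is real and monic, with all roots in the open unit disc. The variable $z$ also acts on sequences as the forward shift, and $\Delta=z-1$. Unmarked integrals are over the unit circle with normalized arc length. The norm $\|\cdot\|$ is Euclidean for vectors and $L^2$ for functions on the circle. The Mahler measure is $\mathfrak M(q)=\exp\int\log|q|$. Total variation distance takes values in $[0,1]$.

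## 4. Problem formulation and preliminary result

We observe $y_1,\dots,y_N$ from the stationary process
$$y_t=\theta_1y_{t-1}+\dots+\theta_ny_{t-n}+e_t ,$$
where the $e_t$ are independent $\mathcal N(0,\sigma^2)$ variables. Both $\theta$ and $\sigma>0$ are unknown. The only assumption is that
$$\chi(z)=z^n-\theta_1z^{n-1}-\dots-\theta_n=\prod_{i=1}^n(z-\alpha_i)$$
is Schur. Put $\chi^*(z)=z^n\chi(1/z)$, and let $\hat\theta_N$ be the least squares estimate based on the equations $t=n+1,\dots,N$.

A vector $w\in\mathbb R^n$ acts on $\mathcal P_{n-1}$ by $w(\sum_jp_jz^{n-j})=\sum_jw_jp_j$. The polynomials
$$B_a(z)=(z-1)^a(z+1)^{n-1-a},\qquad 0\le a<n,$$
form a basis of $\mathcal P_{n-1}$. They are the vertices of the closed convex hull of the Schur polynomials of degree $n-1$ (Fam and Meditch, 1978). Define the dual norms
$$\|w\|_*=\max_a|w(B_a)|,\qquad \Big\|\sum_aP_aB_a\Big\|_B=\sum_a|P_a| .$$
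If $w$ selects $\theta_j$, then $\|w\|_*=\binom{n-1}{j-1}$. In particular, $\|w\|_*=1$ for the first and last coefficients. Our rate is
$$r(n,N,\delta)=\sqrt{\frac{\log(1/\delta)}N}+\frac{n^2}N .$$

The upper bound uses the following inequality.

**Proposition 1 (Abbasi-Yadkori et al., 2011).** *Let $X_t$ be $\mathcal F_{t-1}$-measurable vectors. Let $\xi_t$ be $\mathcal F_t$-measurable, standard Gaussian and independent of $\mathcal F_{t-1}$. Put $G=\sum_{t\le M}X_tX_t^\top$ and $S=\sum_{t\le M}\xi_tX_t$. For any fixed $V\succ0$, with probability at least $1-\delta$,*
$$S^\top(V+G)^{-1}S\le\log\det(I+V^{-1}G)+2\log(1/\delta).$$

## 5. Main results

We first state the lower bound, and then show in Theorem 6 that least squares attains it.

**Theorem 2.** *Let $n,N\ge1$, $w\ne0$ and $0<\delta\le1/8$. For every estimator $T(y_1,\dots,y_N)$ there is a stable AR($n$) process for which*
$$\mathbb P\Big(|T-w^\top\theta|\ge c\,\|w\|_*\min\{1,r(n,N,\delta)\}\Big)>\delta .$$

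**Proof.** We compare two mixtures. A *prior* will mean a compactly supported probability measure on the pairs $(\chi,\sigma)$ with $\chi$ Schur of a given degree and $\sigma>0$. Let $\chi_0,\chi_1$ be limits of such polynomials. Define $d_N(\chi_0,\chi_1)$ as the infimum of the numbers $\kappa$ with the following property: there are two priors, with polynomials in arbitrarily small neighborhoods of $\chi_0$ and $\chi_1$ respectively, whose mixture laws for $(y_1,\dots,y_N)$ are within $\kappa$ in total variation.

Suppose that $d_N(\chi_0,\chi_1)<1-2\delta$. Then some stable process satisfies
$$\mathbb P\big(|T-w^\top\theta|\ge|w(\chi_1-\chi_0)|/3\big)>\delta. \tag{1}$$
Indeed, otherwise $T$ would give a test between the two mixtures with both error probabilities at most $\delta$.

Three lemmas provide suitable pairs. The first appends common unit roots at no cost.

**Lemma 3.** *For either sign, $d_N\big((z\pm1)\chi_0,(z\pm1)\chi_1\big)\le d_N(\chi_0,\chi_1)$.*

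The second shows that $2k$ additional poles can destroy as much information as $k$ differencing operations.

**Lemma 4.** *For $i=0,1$, let $x^{(i)}$ be the stationary autoregression with Schur polynomial $\varphi_i$ and noise variance $\sigma_i^2$, where $\deg\varphi_0=\deg\varphi_1$. For every $k\ge1$, the quantity*
$$d_N\big((z-1)^{2k}\varphi_0,\,(z-1)^{2k}\varphi_1\big)$$
*is at most the total variation distance between $N$ consecutive samples of $\Delta^kx^{(0)}$ and of $\Delta^kx^{(1)}$.*

The third shows that a zero of multiplicity $h$ conceals a frequency band whose width is of order $h/N$.

**Lemma 5.** *Let $1\le h\le N$ and $0\le\eta\le h/(100N)$, and put*
$$\Phi_\eta=\frac{|z-1|^{4h}}{|z-1|^{2h}+\eta^{2h}|z+1|^{2h}} .$$
*The laws of $N$ consecutive samples of the centered Gaussian processes with spectral densities $\Phi_\eta$ and $\Phi_0$ are within $1/81$ in total variation.*

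Lemma 4 is proved in Section 6, and the other two in Appendix A. Choose $a$ with $|w(B_a)|=\|w\|_*$. Replacing $y_t$ by $(-1)^ty_t$ if necessary, we may assume that $a\ge(n-1)/2$.

*The first term.* Compare white noise with the AR(1) process having pole
$$\alpha=\tfrac12\min\{1,\sqrt{\log(1/\delta)/N}\},$$
both with unit marginal variance. The Kullback–Leibler divergence of the latter from the former is $-\frac{N-1}2\log(1-\alpha^2)\le\frac14\log(1/\delta)$. By the Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2), their total variation distance is at most $1-\frac12\delta^{1/4}<1-2\delta$. Repeated use of Lemma 3 gives $d_N(zB_a,(z-\alpha)B_a)<1-2\delta$. Thus (1) holds with separation $\alpha\|w\|_*$. This already proves the theorem for $n\le8$.

*The second term.* Let $n\ge9$. We may assume $N\ge n$, since an estimator can discard samples. Put
$$h=\Big\lfloor\frac{a+1}5\Big\rfloor\ge\frac n{20},\qquad \eta=\frac1{100}\min\Big\{\frac hN,\frac1h\Big\}.$$
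Let $\zeta_l=e^{i\pi(2l-1-h)/(2h)}$ for $1\le l\le h$, and define
$$\varphi_\eta(z)=\prod_{l=1}^h\frac{z-1+\eta\zeta_l(z+1)}{1+\eta\zeta_l}=\prod_{l=1}^h(z-1+2\kappa_l),\qquad \kappa_l=\frac{\eta\zeta_l}{1+\eta\zeta_l}.$$
This polynomial is Schur because $\operatorname{Re}\zeta_l>0$. For real $\omega$, the Butterworth identity reads $\prod_l|i\omega+\zeta_l|^2=1+\omega^{2h}$. Hence, on the unit circle,
$$|\varphi_\eta|^2=\sigma_\eta^2\big(|z-1|^{2h}+\eta^{2h}|z+1|^{2h}\big),\qquad\sigma_\eta=\prod_l(1+\eta\zeta_l)^{-1}.$$
If $x$ is the autoregression with parameters $(\varphi_\eta,\sigma_\eta)$, then $\Delta^{2h}x$ has spectral density $\Phi_\eta$.

Apply Lemmas 4 and 5, with $k=2h$, to $\varphi_\eta$ and $\varphi_{\eta'}$, and let $\eta'\downarrow0$. Then append the remaining unit roots by Lemma 3. We obtain
$$d_N(\chi_0,\chi_1)\le\frac2{81},\qquad\text{where }\ \chi_0=(z-1)B_a,\quad \chi_1=\frac{\varphi_\eta}{(z-1)^h}\,\chi_0 .$$

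It remains to compute the separation. If $s_i$ is the $i$th elementary symmetric function of the $\kappa_l$, then
$$\chi_1-\chi_0=\sum_{i=1}^h2^is_i\,(z-1)^{a+1-i}(z+1)^{n-1-a}.$$
The first term is $2s_1B_a$. Since $\sum_l\zeta_l=1/\sin(\pi/2h)\ge2h/\pi$, we have $2s_1\ge4h\eta/\pi-4h\eta^2$. Writing $2^{i-1}=((z+1)-(z-1))^{i-1}$ shows that the $i$th term has $B$-norm $2^i|s_i|\le(4h\eta)^i/i!$. Therefore
$$|w(\chi_1-\chi_0)|\ge\Big(\frac4\pi h\eta-20h^2\eta^2\Big)\|w\|_*\ge h\eta\,\|w\|_*\ge c\,\|w\|_*\min\{1,n^2/N\}.$$
Using the larger of the two separations in (1) completes the proof. ∎

The factor $n^2$ has a simple origin. A number of poles proportional to $n$ can each be moved inward by a distance of order $n/N$ without detection, and their displacements add. The next theorem shows that no construction can do better by more than a constant factor.

**Theorem 6.** *Let $0<\delta\le1/8$ and $N\ge C(n^2+\log(1/\delta))$. For every stable AR($n$) process, with probability at least $1-\delta$,*
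$$|w^\top(\hat\theta_N-\theta)|\le C\,\|w\|_*\,r(n,N,\delta)\qquad\text{for all }w\in\mathbb R^n .$$

**Proof.** By scaling, take $\sigma=1$. For $\ell\ge1$ put
$$M=N-n,\qquad\epsilon=\sqrt{\ell/M}+n^2/M,\qquad D=n^2+\ell+n\log M .$$
Let $p=\sum_j(\hat\theta_{N,j}-\theta_j)z^{n-j}$. It suffices to prove that, when $\epsilon$ is below a small universal constant, $\|p\|_B\le C\epsilon$ with probability at least $1-Ce^{-\ell}$. Since $n\log M\le n^2+\log^2M$, we have $D\le CM\epsilon$.

For a Laurent polynomial $q$, let $[q]=((q(z)y)_t)_{t=1}^M$. Put $E_b=[z^b\chi]$ and $\tilde E_b=[z^b\chi^*]$. These are vectors of forward and backward innovations, and each is standard Gaussian in $\mathbb R^M$. Let $\Pi_a$ be the orthogonal projection onto $\{[z^aq]:q\in\mathcal P_{n-1}\}$. The normal equations say that
$$[p]=\Pi_0E_0 .$$
We need one probabilistic lemma and one deterministic lemma. Both are proved in Appendix B.

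**Lemma 7.** *If $D/M$ is below a small universal constant, each of the following holds with probability at least $1-Ce^{-D}$:*

(a) *$\mathfrak M(q)\le C\|[q]\|/\sqrt M$ for all $q\in\mathcal P_n$;*

(b) *$\|\Pi_aE_b\|^2\le CD$, for any given integers $a\le b$;*

(c) *$\|\Pi_a\tilde E_b\|^2\le CD$, for any given integers $a>b$.*

**Lemma 8.** *Let $\chi$ be Schur of degree $n$ and let $p\in\mathcal P_{n-1}$. Expand*
$$p/\chi=\sum_{j\ge1}f_jz^{-j}\quad(|z|\ge1),\qquad p/\chi^*=\sum_{j\ge1}\tilde f_jz^{j-1}\quad(|z|\le1).$$
*If $|f_j|,|\tilde f_j|\le\epsilon e^{K\sqrt j}$ for all $j$, then $\|p\|_B\le C_K\epsilon$, where $C_K$ depends only on $K$.*

Work on the event that Lemma 7(a) holds and that (b) and (c) hold for all $|a|,|b|\le M^{1/4}$. By (a), the least squares solution is unique. Require also that, for every $j\ge1$,
$$|\langle E,E'\rangle-\mathbb E\langle E,E'\rangle|\le CjM\epsilon\qquad\text{for all }E,E'\in\{E_b,\tilde E_b:|b|\le j\}. \tag{2}$$
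This follows from Proposition 10(a), applied to $E\pm E'$ with $t=j\ell$. The total failure probability is at most $Ce^{-\ell}$. We now verify the hypothesis of Lemma 8.

*Small indices.* Let $1\le i\le j\le c\epsilon^{-1/2}$. The Taylor coefficients $\beta_l$ of the Blaschke product $\chi/\chi^*$ satisfy $|\beta_l|\le1$. Polynomial division gives $g,q\in\mathcal P_{n-1}$, with $g$ deterministic, such that
$$z^{-i}\chi=g+\sum_{l=1}^i\beta_{i-l}z^{-l}\chi^*,\qquad p=\sum_{l=1}^jf_lz^{-l}\chi+z^{-j}q. \tag{3}$$
The first identity and the normal equations give
$$\langle[p],E_{-i}\rangle=\langle E_0,[g]\rangle+\sum_{l=1}^i\beta_{i-l}\langle\Pi_0E_0,\Pi_0\tilde E_{-l}\rangle .$$
The first term on the right has mean zero. By (3), it is a combination, with coefficients bounded by one, of at most $j+1$ inner products covered by (2). The other terms are bounded by Lemma 7. Thus $|\langle[p],E_{-i}\rangle|\le Cj^2M\epsilon$.

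Put $F_j=\max_{l\le j}|f_l|$. The second identity in (3) gives $\|[z^{-j}q]\|\le C\sqrt D+CjF_j\sqrt M$. Take the inner product of that identity with $E_{-i}$. Using (2) and $\|\Pi_{-j}E_{-i}\|^2\le CD$, we find
$$M|f_i|\le Cj^2M\epsilon+Cj^2M\epsilon F_j+C\sqrt D\,\big(\sqrt D+jF_j\sqrt M\big).$$
Hence $F_j\le Cj^2\epsilon+C(j^2\epsilon+j\sqrt\epsilon)F_j$. For $c$ small, this yields $F_j\le Cj^2\epsilon$.

For the $\tilde f_j$, use instead
$$z^{i-1}\chi^*=g+\sum_{l=1}^i\beta_{i-l}z^{l-1}\chi,\qquad p=\sum_{l=1}^j\tilde f_lz^{l-1}\chi^*+z^jq,$$
again with $g,q\in\mathcal P_{n-1}$, and take inner products with $\tilde E_{i-1}$. The projections that occur are $\Pi_0E_{l-1}$ and $\Pi_j\tilde E_{i-1}$, both covered by Lemma 7. The same estimates give $|\tilde f_j|\le Cj^2\epsilon$.

*Large indices.* For $t\in[-1,1]$ we have $\|[p-t\chi]\|\le2\|E_0\|\le C\sqrt M$. Since $\mathfrak M(\chi)=1$, Lemma 7(a) gives $\int\log|p/\chi-t|\le C$. Every complex number $u$ satisfies $\frac12\int_{-1}^1\log|u-t|\,dt\ge\log^+|u|-C$. Averaging over $t$ therefore gives
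$$\int\log^+|p/\chi|=\int\log^+|p/\chi^*|\le C .$$
By the Poisson inequality, $\log|p/\chi|\le C\sqrt j$ on the circle of radius $1+j^{-1/2}$. The same holds for $p/\chi^*$ on the circle of reciprocal radius. Cauchy's estimate yields $|f_j|,|\tilde f_j|\le e^{C\sqrt j}$. For $j>c\epsilon^{-1/2}$, this is at most $c^{-2}j^2\epsilon e^{C\sqrt j}$.

The hypothesis of Lemma 8 now holds with a universal $K$, and $|w(p)|\le\|w\|_*\|p\|_B\le C\epsilon\|w\|_*$. ∎

Solving the two bounds for $N$ gives the sample complexity.

**Corollary 9.** *Let $w\neq0$, $0<\delta\le1/8$ and $0<\varepsilon<c$. The least $N$ for which some estimator of $w^\top\theta$ has error at most $\varepsilon\|w\|_*$ with probability at least $1-\delta$, for every stable AR($n$) process, is within universal constant factors of*
$$\frac{\log(1/\delta)}{\varepsilon^2}+\frac{n^2}{\varepsilon}.$$

## 6. Proof of Lemma 4

We use the $2k$ additional poles to create $k$ slow sinusoids of very large amplitude. Their amplitudes, phases and random frequencies supply $3k$ free parameters. These randomize a polynomial trend with $3k$ coefficients, which is $k$ more than the number of poles used.

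**Proof.** Fix one of the two pairs $(\varphi,\sigma)$. Draw $\lambda_1,\dots,\lambda_k$ independently, with $\lambda_j$ uniform on $[2j,2j+1]$. For small $\tau>0$ put
$$A=\tau^{-3k+1/2},\qquad1-\rho^2=\frac{\sigma^2\tau^{2k+1}}{\varphi(1)^2},\qquad\psi(z)=\prod_{j=1}^k(z-\rho e^{i\tau\lambda_j})(z-\rho e^{-i\tau\lambda_j}),$$
with $\rho>0$. Given $\lambda$, let $y$ be the stationary autoregression with parameters $(\varphi\psi,\sigma)$. This defines a prior whose polynomials converge uniformly to $(z-1)^{2k}\varphi$ as $\tau\to0$. The process $x=\psi(z)y$ is the autoregression with parameters $(\varphi,\sigma)$.

We give the observer $N+3k$ samples. In the variable $X=(z-1)/\tau$, write $\psi=\tau^{2k}m_\tau(X)$. The coefficients of $m_\tau$, together with their first derivatives in $\lambda$, converge to those of $m(X)=\prod_j(X^2+\lambda_j^2)$.

*Step 1: the initial state.* Put $u_j=A^{-1}(X^jy)_1$ for $0\le j<2k$. Given $\lambda$, the covariances of these variables are $\int X^j\bar X^l\,dS_\tau$, where $S_\tau$ has density $A^{-2}\sigma^2|\varphi\psi|^{-2}$.

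Fix a small $b>0$. We have $\int|z-\rho|^{-2}=(1-\rho^2)^{-1}$ and $1-\rho=o(\tau)$. The $S_\tau$-mass of each arc $|X\mp i\lambda_j|\le b$ is therefore
$$\frac{\sigma^2\,(1+O(b)+o(1))}{A^2\varphi(1)^2\tau^{4k-2}|m'(i\lambda_j)|^2(1-\rho^2)}=\frac{1+O(b)+o(1)}{|m'(i\lambda_j)|^2}.$$
Outside these arcs, the integral of $1+|X|^{4k}$ against $S_\tau$ is $O(A^{-2}\tau^{-4k})=O(\tau^{2k-1})$. Let $\tau\to0$ and then $b\to0$. The covariance of $u$ converges to the moment matrix of a measure with $2k$ distinct atoms. This matrix is nonsingular and does not depend on $(\varphi,\sigma)$.

The arcs have vanishing length, and $x$ has a fixed bounded spectral density. The Cauchy–Schwarz inequality, applied on and off the arcs, shows that the covariance of $u_j$ and $x_t$ tends to zero. Centered Gaussian laws converge in total variation when their covariances have a nonsingular limit. Integrating over $\lambda$, we conclude that
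$$W=(\lambda,u,x_1,\dots,x_{N+k})$$
converges in total variation to an absolutely continuous law. Under this law, $(\lambda,u)$ is independent of $x$, and its distribution does not depend on $(\varphi,\sigma)$.

*Step 2: the observations.* The data are in linear bijection with $(\Delta^jy_1)_{0\le j<N+3k}$. Divide $X^j=q_jm_\tau+r_j$, with $\deg r_j<2k$. Let $u(r_j)$ be the result of replacing each $X^l$ in $r_j$ by $u_l$. Then
$$\Delta^jy_1=\big(\tau^{j-2k}q_j(\Delta/\tau)\,x\big)_1+A\tau^j\,u(r_j). \tag{4}$$
The first term is zero for $j<2k$ and tends to $\Delta^{j-2k}x_1$ otherwise. Moreover, $A\tau^j\to\infty$ for $j<3k$, whereas $A\tau^j\to0$ for $j\ge3k$.

Divide the coordinates with $j<3k$ by $A\tau^j$. This rescaling is the same under both hypotheses. By (4), the rescaled data are a function $F_\tau(W)$, and $F_\tau$ converges locally in $C^1$ to
$$F(W)=\Big(\big(u(X^j\bmod m)\big)_{0\le j<3k},\ \big(\Delta^jx_1\big)_{k\le j<N+k}\Big).$$

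*Step 3: the derivative of $F$ is onto almost everywhere.* The second block is a surjective linear function of $x$. The first block represents a functional on $\mathcal P_{3k-1}$ of the form
$$P\mapsto\sum_{j=1}^k\operatorname{Re}\big(c_jP(i\lambda_j)\big).$$
Here $(\lambda,u)\mapsto(\lambda,c)$, with $c\in\mathbb C^k$, is a smooth change of coordinates.

If the derivative in $(\lambda,c)$ is not onto, some nonzero $P$ annihilates its range. Varying $c$ gives $P=mQ$ with $Q\in\mathcal P_{k-1}$. Varying $\lambda$ then gives
$$\operatorname{Re}\big(ic_jm'(i\lambda_j)\,Q(i\lambda_j)\big)=0,\qquad j=1,\dots,k .$$
For fixed $\lambda$, the determinant of this linear system in $Q$ is a polynomial in the real and imaginary parts of $c$. When $ic_jm'(i\lambda_j)=1+i$ for every $j$, the matrix is $(\lambda_j^l)_{1\le j\le k,\,0\le l<k}$ up to signs of columns, and is invertible. Thus the determinant is nonzero for almost every $c$.

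By Step 1 and Proposition 11, the rescaled data converge in total variation to the image under $F$ of the limit law of $W$. The first block of this image has the same law under both hypotheses and is independent of the second. The second block is a fixed invertible linear function of $(\Delta^kx_t)_{t=1}^N$. This proves the lemma. ∎

## 7. Discussion and conclusions

The norm $\|w\|_*$ has a statistical meaning. Let $\Gamma$ be the covariance matrix of $n$ consecutive samples. The asymptotic standard deviation of $\sqrt N\,w^\top\hat\theta_N$ is
$$\operatorname{sd}(w,\theta)=\sigma\sqrt{w^\top\Gamma^{-1}w}=\max_{0\ne p\in\mathcal P_{n-1}}\frac{|w(p)|}{\|p/\chi\|}.$$
Taking $\chi=zp$, with $p$ Schur and tending to $B_a$, gives $\sup_\theta\operatorname{sd}(w,\theta)\ge\|w\|_*$. Letting $N\to\infty$ in Theorem 6 gives the reverse inequality up to a constant. So the first term of our rate is the worst case predicted by the central limit theorem. The second term is invisible to that theorem, and no bias correction removes it uniformly.

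At fixed confidence, the bound of González and Rojas (2020) has size $\operatorname{sd}(w,\theta)\sqrt{n/N}$. Consider even its weakened form $K\|w\|_*\sqrt{n/N}$. By Theorem 2, no estimator satisfies this bound for all stable processes when $CK^2n<N<cn^3/K^2$. By Theorem 6, least squares satisfies a bound of this order once $N\gtrsim n^3$, and the factor $\sqrt n$ disappears once $N\gtrsim n^4$. At fixed accuracy, Theorem 6 also gives a failure probability that is exponentially small in $N$, where their bound is exponentially small in $\sqrt N$.

The lower bound uses two freedoms of the model: the noise variance is unknown, and poles may lie arbitrarily close to the unit circle. We have not determined the minimax deviation with known variance or with a prescribed stability margin. Nor do our bounds match for $N\ll n^2$, where the unavoidable error is already at least $c\|w\|_*$.

## Appendix A. Proofs of Lemmas 3 and 5

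**Proof of Lemma 3.** We treat $z-1$, since the other sign is symmetric. Given $(\chi,\sigma)$ drawn from either prior, append the pole $\rho>0$ defined by $1-\rho^2=\tau\sigma^2/\chi(1)^2$. Let $y$ be the resulting process. Then $x=(z-\rho)y$ is the original autoregression.

As $\tau\to0$, the spectral measure of $\sqrt\tau\,y$ converges to a unit mass at $z=1$. Hence $\sqrt\tau\,y_1$ has limiting variance one and is asymptotically uncorrelated with each $x_t$. Also, $\Delta y-x=-(1-\rho)y$ has variance $O(\tau)$. It follows that
$$(\sqrt\tau\,y_1,\Delta y_1,\dots,\Delta y_N)$$
converges in total variation to $(\xi,x_1,\dots,x_N)$, where $\xi$ is an independent standard Gaussian variable. The displayed vector is an invertible function of $(y_1,\dots,y_{N+1})$, and this function is the same under both priors. Integrating over the priors proves the claim. ∎

**Proof of Lemma 5.** Let $T_\eta$ and $T_0$ be the two covariance matrices. Since $0\le\Phi_0-\Phi_\eta\le(2\eta)^{2h}$, we have $T_\eta\preceq T_0$ and
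$$t:=\operatorname{tr}\big(T_0^{-1}(T_0-T_\eta)\big)\le(2\eta)^{2h}\operatorname{tr}T_0^{-1}.$$
Choose a basis $g_1,\dots,g_N$ of $\mathcal P_{N-1}$ for which the polynomials $(1-z)^hg_i$ are orthonormal. Then $\operatorname{tr}T_0^{-1}=\sum_i\|g_i\|^2$.

The coefficients of $g_i$ are recovered from the first $N$ coefficients of $(1-z)^hg_i$ by the lower triangular Toeplitz matrix with entries $\binom{j+h-1}{h-1}$, $0\le j<N$. Thus $(\operatorname{tr}T_0^{-1})^{1/2}$ is at most the Frobenius norm of this matrix, which is at most
$$N\binom{N+h-2}{h-1}\le\frac{(2N)^h}{(h-1)!}\le h\Big(\frac{2eN}h\Big)^h .$$
Consequently $t\le h^2(4e/100)^{2h}\le h^2\,81^{-h}\le1/81$.

The ratio of the first Gaussian density to the second is everywhere at most $\det(T_0^{-1}T_\eta)^{-1/2}\le(1-t)^{-1/2}$. Their total variation distance is therefore at most $1-\sqrt{1-t}\le t$. ∎

## Appendix B. Proofs of Lemmas 7 and 8

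**Proof of Lemma 7.** For $q\in\mathcal P_n$, expand $q/\chi=\sum_{j\ge0}q^{(j)}z^{-j}$ and put $|q|^2=\sum_{j=0}^M(q^{(j)})^2$. This is a Euclidean norm, because the first $n+1$ terms determine $q$.

We use the following observation three times. Let $Z$ be a centered Gaussian linear map on a Euclidean space of dimension at most $n+1$, with $\mathbb E\|Zq\|^2\le M$ on unit vectors. Applying Proposition 10(a) to its Frobenius norm gives
$$\mathbb P(\|Z\|_{\rm op}>M^2)\le e^{-M}. \tag{5}$$

*Step 1: a rough lower bound.* We claim that, with probability at least $1-2e^{-D}$,
$$|q|\le e^{CD/n}\,\|[q]\|\qquad\text{for all }q\in\mathcal P_n. \tag{6}$$
Put $J=\lceil4D/n\rceil$, $L=\lfloor M/(J+n)\rfloor\ge1$ and $F=\prod_i(z^L-\alpha_i^L)$. Then $g=Fq/\chi$ is a real polynomial of degree at most $nL$. Define
$$Zq=\big((Fq\,y)_{1+jL}\big)_{0\le j<J}.$$
The absolute values of the coefficients of $F$ sum to at most $2^n$, so $\|Zq\|\le2^n\|[q]\|$.

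The entries of $Zq$ come from a stationary $n$-dependent sequence of variance $\|g\|^2$. By the Fejér–Riesz theorem, its spectral density is $|P|^2$ with $\deg P\le n$. Moreover, $\mathfrak M(P)\ge2^{-n}\|P\|=2^{-n}\|g\|$. When $\|g\|=1$, Proposition 10(b) therefore gives
$$\mathbb P(\|Zq\|\le e^{-7J})\le e^{-6J^2}.$$
Since $n+1\le J/2$, the sphere $\|g\|=1$ has an $e^{-8J}$-net with at most $e^{5J^2}$ points. Also $2M^2\le e^J$ and $J^2\ge D$. A union bound and (5) show that $\|g\|\le e^{CJ}\|[q]\|$ for all $q$, with the claimed probability.

Finally, $q/\chi=z^{-nL}g\prod_i(1-\alpha_i^Lz^{-L})^{-1}$. In the expansion of the last product, the coefficients up to $z^{-M}$ have absolute sum at most $\binom{n+\lfloor M/L\rfloor}n\le e^{CJ}$. Hence $|q|\le e^{CJ}\|g\|$, which proves (6).

*Step 2: parts (b) and (c).* By stationarity and time reversibility, it suffices to prove (b) with $a=0$. Write $[q]=[q]^0+[q]^1$, where $[q]^0$ is the conditional mean given $(y_t)_{t\le n}$. Then $\mathbb E\|[q]^1\|^2\le M|q|^2$, so (5) gives $\|[q]^1\|\le M^2|q|$ for all $q$.

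On $\mathcal P_{n-1}$ consider the quadratic forms $G(q)=\|[q]\|^2$ and $V_0(q)=\|[q]^0\|^2+|q|^2$. The last bound and (6) imply
$$e^{-CD/n}V_0\preceq G\preceq e^{CD/n}V_0 .$$
Apply Proposition 1 conditionally on $(y_t)_{t\le n}$, with $V=e^{-CD/n}V_0$, noise $\xi_t=e_{t+n+b}$ and failure probability $e^{-D}$. On the intersection of these events,
$$\|\Pi_0E_b\|^2=S^\top G^{-1}S\le2S^\top(V+G)^{-1}S\le2n\log(1+e^{2CD/n})+4D\le C'D .$$

*Step 3: part (a).* Now put $L=\lfloor M/(2n)\rfloor$ and $K(\omega)=|(L+1)^{-1}\sum_{j=0}^Le^{ij\omega}|^2$. Factor $1-K=|H|^2$, where $H\in\mathcal P_L$ has no zeros in the open unit disc and $H(0)>0$. Then $H(1)=0$, and $|H|\le1$ on the closed disc. Since $\int K=1/(L+1)$ and $1-K\ge c\min\{1,L^2\omega^2\}$ for $|\omega|\le\pi$,
$$H(0)^2=\exp\int\log(1-K)\ge e^{-C/L}.$$

The real polynomial $F=\prod_iz^LH(\alpha_i/z)$ is divisible by $\chi$ and has degree at most $M/2$. It satisfies $|F|\le1$ on the circle, and
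$$\mathfrak M(F)\ge H(0)^n\ge e^{-Cn^2/M}\ge1/2 .$$
Put $g=Fq/\chi$ and $Zq=((Fq\,y)_t)_{t=1}^{M'}$, where $M'=M-nL\ge M/2$. Then $\|Zq\|\le\|[q]\|$ and $\mathfrak M(g)\ge\mathfrak M(q)/2$. Also $\|g\|\le|q|$, since $g$ is the polynomial part of $F\sum_{j\le M}q^{(j)}z^{-j}$.

With $C$ as in (6), let
$$\mathcal S=\{q\in\mathcal P_n:\mathfrak M(q)=1,\ |q|\le e^{CD/n}\sqrt M\}.$$
This set contains an $M^{-3}$-net of itself, for the norm $|\cdot|$, with at most $e^{C'D}$ points. By Proposition 10(b), each net point satisfies $\|Zq\|\ge\sqrt{M'}/10$, except with probability at most $e^{-M/2}$. As $D/M$ is small, a union bound and (5) give $\|[q]\|\ge c\sqrt M$ throughout $\mathcal S$. If $\mathfrak M(q)=1$ and $q\notin\mathcal S$, the same inequality follows from (6). Homogeneity gives (a). ∎

**Proof of Lemma 8.** Constants here may depend on $K$. In the variable $s=(z-1)/(z+1)$,
$$p=(z+1)^{n-1}P(s),\qquad\chi=(z+1)^nR(s),\qquad\chi^*=(z+1)^nR(-s),$$
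where $R(s)=\prod_i\frac12\big(1-\alpha_i+(1+\alpha_i)s\big)$. The coefficients $P_a$ of $P$ are the coordinates of $p$ in the basis $(B_a)$.

Write $s=e^{x+i\phi}$ with $|x|\le1$. Then $1-\min\{|z|,|z|^{-1}\}\ge c|\cos\phi|$. We sum the first expansion when $\cos\phi>0$ and the second when $\cos\phi<0$. Since $\sum_{j\ge1}e^{K\sqrt j}t^{j-1}\le e^{C/(1-t)}$ for $0\le t<1$, we obtain
$$|P(s)|\le\epsilon\,e^{C/|\cos\phi|}\max_\pm|R(\pm s)| . \tag{7}$$

A real pole contributes to $R$ a linear factor with nonnegative coefficients. A conjugate pair contributes
$$\tfrac14\big(|1-\alpha|^2+2(1-|\alpha|^2)s+|1+\alpha|^2s^2\big).$$
Each factor equals one at $s=1$. Thus $R$ is the probability generating function of a sum of independent variables with values in $\{0,1,2\}$. Let this sum have mean $\mu$ and variance $v$.

For one such variable $\xi$, tilting its law by $e^{x\xi}$ changes its variance by a factor in $[e^{-4},e^4]$. With $\xi'$ an independent copy, we also have
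$$|\mathbb Ee^{i\phi\xi}|^2=\mathbb E\cos\big(\phi(\xi-\xi')\big)\le1-\operatorname{Var}(\xi)\sin^2\phi .$$
Apply this to the tilted laws, and recall that the tilted variance is the second derivative of $\log\mathbb Ee^{x\xi}$. We get universal constants $c_1,C_1>0$ with
$$\log|R(\pm s)|\le\mu x+C_1vx^2-c_1v\sin^2\phi .$$
By (7), the subharmonic function $U(x+i\phi)=\log(|P(e^{x+i\phi})|/\epsilon)-\mu x$ satisfies
$$U\le\frac C{|\cos\phi|}+C_1vx^2-c_1v\sin^2\phi . \tag{8}$$

We remove the singularity by an elementary case of the log-log argument of Levinson (1940). Fix $0<\rho\le1/2$ with $(4C_1+c_1)\rho^2\le c_1/2$. For $|x_0|\le\rho$, consider the square of points
$$x_0\pm i\pi/2+\rho\zeta,\qquad|\operatorname{Re}\zeta|+|\operatorname{Im}\zeta|\le1 .$$
On this square, (8) gives $U+c_1v/2\le C/|\operatorname{Im}\zeta|$. The harmonic function $\operatorname{Re}[(1-\zeta)^{-1}+(1+\zeta)^{-1}]$ is at least $1/(2|\operatorname{Im}\zeta|)$ on the sides and tends to $+\infty$ at the corners $\zeta=\pm1$. It is at most $2$ on the vertical diagonal. By the maximum principle, $U\le C-c_1v/2$ on that diagonal. Together with (8), this gives
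$$U\le C+C_1vx^2-\tfrac12c_1v\sin^2\phi\qquad\text{for }|x|\le\rho\text{ and all }\phi .$$

Apply Cauchy's formula on $|s|=e^x$, with $x=\pm\rho/\sqrt{1+v}$ and the sign of $a-\mu$. The result is
$$|P_a|\le\frac{C\epsilon}{\sqrt{1+v}}\exp\Big(-\frac{\rho|a-\mu|}{\sqrt{1+v}}\Big).$$
Summing over $a$ proves the lemma. ∎

## Appendix C. Auxiliary results

**Proposition 10.** (a) *(Laurent and Massart, 2000.) If $Z\sim\mathcal N(0,\Sigma)$ and $t>0$, each of the two quantities $\pm(\|Z\|^2-\operatorname{tr}\Sigma)$ exceeds $2\|\Sigma\|_F\sqrt t+2\|\Sigma\|_{\rm op}t$ with probability at most $e^{-t}$.*

(b) *Let $Z$ consist of $J$ consecutive values of a centered stationary Gaussian sequence with spectral density $|g|^2$, where $g$ is a nonzero polynomial. Then*
$$\mathbb P\big(\|Z\|\le t\sqrt J\,\mathfrak M(g)\big)\le(\sqrt e\,t)^J.$$

**Proof of (b).** By the Kolmogorov–Szegő formula, each entry has conditional variance at least $\mathfrak M(g)^2$ given the preceding ones. The density of $Z$ is thus at most $(2\pi\mathfrak M(g)^2)^{-J/2}$. A ball of radius $b\sqrt J$ in $\mathbb R^J$ has volume at most $(2\pi e\,b^2)^{J/2}$. ∎

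The last statement is a simple case of results of Alexandrova et al. (1999).

**Proposition 11.** *Let $\nu$ be an absolutely continuous probability measure on an open subset of $\mathbb R^d$. Suppose that $F_\tau\to F$ locally in $C^1$ and that the derivative of $F$ is onto almost everywhere. Then the image of $\nu$ under $F_\tau$ converges in total variation to its image under $F$.*

**Proof.** Taking images does not increase total variation. By approximation and a partition of unity, it suffices to treat a continuous density supported in a small ball around a point where the derivative is onto. Append coordinate functions to $F$ so that its derivative at that point is invertible. If the ball and $\tau$ are small, both extended maps are diffeomorphisms there. The image densities converge pointwise by the change of variables formula, and hence in $L^1$ by Scheffé's lemma. Discarding the appended coordinates finishes the proof. ∎
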